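\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\lo}{\mathbf{l}}
\newcommand{\ro}{\mathbf{r}}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Cmp}{\mathsf{Cmp}}
\newcommand{\Arb}{\mathsf{Arb}}
\newcommand{\Ext}{\mathcal{C}_{\mathrm{ext}}}

\title{Maximal Classes of Disjunctive Hybrid MKNF Modules\\ That Guarantee Three-Valued Models}
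\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every normal logic program has a three-valued stable model. Disjunctive programs and hybrid MKNF knowledge bases lose this guarantee, and we ask how far it can be extended to them.
We consider ground modules with private, equality-free ontologies. A library of modules is \emph{safe} if every finite knowledge base assembled from its modules and from normal programs, without positive recursion between the components, has a three-valued model.
We show that there is no greatest safe library, and we construct infinitely many maximal ones. There is one for each Morava K-theory, including rational homology and homology modulo each prime, and one more that comes from monotone iteration.
These libraries give exact criteria in two cases.
A library that contains two fixed modules, a splitter and a comparator, is safe if and only if a single Morava K-theory detects a homotopy class attached to each of its modules.
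A library that contains a third fixed module, an arbiter, is safe if and only if each of its modules has a strategy for refining its output as its input becomes more precise. Deciding whether an ontology-free module has such a strategy is PSPACE-complete.
Libraries outside these two cases are not classified.
\end{abstract}

\section{Introduction}

Motik and Rosati \cite{MR} built hybrid MKNF knowledge bases on Lifschitz's logic of minimal knowledge and negation as failure \cite{Lif} in order to combine rules with ontologies.
Knorr et al.\ \cite{KAH} gave these knowledge bases a three-valued semantics, which reduces to Przymusinski's partial stable semantics \cite{Prz} when the ontology is empty.
A main reason for admitting a third truth value is that every normal program then has a model, whatever cycles through negation it contains.
Przymusinski observed that this fails once rule heads may be disjunctive.

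Denecker et al.\ \cite{DMT} explain the guarantee for normal programs by approximation fixpoint theory (AFT): models are the fixpoints of an operator that is monotone in precision.
Liu and You \cite{LY} bring normal hybrid MKNF knowledge bases into this framework.
For disjunctive rules, Heyninck et al.\ \cite{HAB} replace operators by nondeterministic operators, while Killen and You \cite{KY} keep deterministic operators and apply them to head-cuts, the normal programs obtained by selecting one head atom per rule.
Both approaches characterize the three-valued models that a program has.
They leave open which disjunctive constructs can be added to normal programs without losing the existence of models.

We study this question for libraries of ground modules.
A library is \emph{safe} if its modules can be copied and connected through normal programs in any way, short of positive recursion between components, and the result always has a model.
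Our main result (Theorem~\ref{thm:main}) is that every Morava K-theory $E$ defines a maximal safe library $\CC_E$, that these libraries are distinct, and that they are the only maximal safe libraries containing two fixed modules, the splitter and the comparator.
Thus an existence theorem for disjunctive knowledge bases that is closed under composition and covers these two modules must choose a characteristic, and in positive characteristic also a height.
Our second result (Theorem~\ref{thm:ext}) extends the iteration of AFT to a further maximal safe library, the only one that contains a module called the arbiter.
Every one of these libraries is already distinguished from the others by disjunctive programs without ontologies.

Section~\ref{sec:mot} motivates the question and discusses related work, and Section~\ref{sec:pre} fixes definitions.
Section~\ref{sec:rel} reduces safety to a problem about finite relations, and Section~\ref{sec:top} proves the main result.
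Section~\ref{sec:aft} treats iteration and its complexity.
Section~\ref{sec:dis} describes the limits of the classification.

\section{Motivation}\label{sec:mot}

Large knowledge bases are assembled from parts, and one would like to certify each part once.
It is not enough to check that a part has a model for every input.
The rules $a\vee b\leftarrow{}$, $a\leftarrow x_1$, $b\leftarrow x_2$ pass this check, yet two copies of them connected through negation give
\[
p_0\vee p_2\leftarrow \qquad p_1\vee p_3\leftarrow \qquad p_i\leftarrow\Not p_{i+1}\quad(i\in\mathbb Z/4),
\]
which has no three-valued stable model.
Head-cuts suggest a sufficient condition: a part is harmless if the well-founded model of one fixed head-cut is a model of the part for every input.
We will see that this condition is far from necessary.

Gupta and Belnap \cite{GB} asked a deterministic version of our question: which sets of many-valued connectives solve every system of self-referential equations?
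Mart\'inez Fern\'andez \cite{MF} found the maximal three-valued clones with constants that have this property.
A disjunctive module defines a relation where a connective defines a function, and this changes the answer.

Deligkas et al.\ \cite{DFHM} study one nondeterministic three-valued gate, PURIFY, and prove by Brouwer's theorem that their cyclic circuits always have solutions.
Our splitter is a restriction of this gate, and Lemma~\ref{lem:refute} borrows their idea of steering a unary code by feedback.
Homological fixpoint theorems for set-valued maps go back to Eilenberg and Montgomery \cite{EM}, and Holszty\'nski \cite{Hol} showed that related coincidence properties of continuous maps need not survive products.
The fact that Morava K-theories govern the vanishing of smash powers is the nilpotence theorem of Devinatz, Hopkins and Smith \cite{DHS,HS}; Balmer \cite{Bal} gives an abstract account.
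We use that theorem as a black box.
Our contribution is to show that composing disjunctive modules computes smash products, that every stable homotopy class of a finite complex arises from a module, and that a null-homotopy can be turned into a program without models.

\section{Preliminaries}\label{sec:pre}

Let $V=\{\ff,\uu,\tr\}$. The \emph{truth order} is $\ff<\uu<\tr$, with minimum $\wedge$ and maximum $\vee$, and $\neg$ exchanges $\ff$ and $\tr$.
The \emph{precision order} is given by $\uu\sqsubset\ff$ and $\uu\sqsubset\tr$.
Both extend to tuples coordinatewise, and $\bot=(\uu,\dots,\uu)$.
A value other than $\uu$ is \emph{defined}. For maps on truth values, \emph{monotone} always refers to $\sqsubseteq$.

A \emph{knowledge base} $\KB=(\OO,\PP)$ consists of an ontology $\OO$, which we assume to be equality-free, and a finite set $\PP$ of ground rules
\[
h_1\vee\dots\vee h_i\leftarrow p_1,\dots,p_j,\ \Not q_1,\dots,\Not q_k\qquad(i\geq1).
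\]
We omit the modal operator $\mathbf K$. A rule is \emph{normal} if $i=1$.
An \emph{interpretation} $I$ maps the atoms of $\PP$ to $V$. It satisfies a rule if the value of the head is at least the value of the body in the truth order.
Let $T$ and $P$ be the sets of true and of non-false atoms.
As in \cite{KY}, $I$ is \emph{saturated} if $\OO\cup P$ is consistent, $\OO\cup T$ entails no atom of $\PP$ outside $T$, and $\OO\cup P$ entails none outside $P$.
The reduct $\PP^I$ replaces every $\Not q$ by the constant $\neg I(q)$.
We call $I$ a \emph{model} of $\KB$ if it is $\leq$-minimal among the saturated interpretations that satisfy $\PP^I$.

These are the partitions induced by three-valued MKNF models \cite{KAH,KY}.
Indeed, by maximality such an MKNF model consists of all first-order models of $\OO\cup T$ and of $\OO\cup P$, and the larger pairs that satisfy $\OO$ induce exactly the saturated interpretations below $I$.
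For a normal program without ontology, the $\leq$-least interpretation satisfying $\PP^I$ depends monotonically on $I$ and on any truth constants in rule bodies.
Its least fixpoint, the well-founded model, is therefore a model that depends monotonically on those constants.

The next definition is a three-valued variant of the modules of Janhunen et al.\ \cite{JOTW}.

\begin{definition}
A \emph{module} is a knowledge base with $n\geq1$ \emph{inputs}, which are propositional atoms that occur at most in rule bodies, and $m\geq1$ other atoms designated as \emph{outputs}.
Its \emph{behaviour} is the relation $R\subseteq V^n\times V^m$ of all $(x,y)$ such that, after the inputs are replaced by the constants $x$, some model gives the outputs the values $y$.
A module is \emph{plain} if its rules are normal and its ontology is empty.
\end{definition}

\begin{definition}
A \emph{library} $\LL$ is a set of modules.
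A \emph{composition} over $\LL$ is a union of finitely many components, each a copy of a plain module or of a member of $\LL$, with predicates renamed apart and with every input replaced by an output of some component.
The components must admit an order in which every input that occurs in a positive body is replaced by an output of an earlier component.
The library is \emph{safe} if every composition over it has a model.
\end{definition}

Recursion through negation is unrestricted, and so is positive recursion inside a component.
We need the usual splitting property, in the following form (compare \cite{ELS,JOTW}).

\begin{lemma}\label{lem:split}
Let $\KB$ be a union of parts $\KB_1,\dots,\KB_k$, and let every predicate be owned by one part.
Suppose that the ontology and the rule heads of $\KB_i$ use only its own predicates, and its positive bodies only those of $\KB_1,\dots,\KB_i$.
Then $I$ is a model of $\KB$ if and only if, for every $i$, it restricts to a model of $\KB_i$ with foreign atoms replaced by their values under $I$.
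\end{lemma}
\begin{proof}
Equality-free theories over disjoint predicates are independent, so saturation can be checked part by part, as can satisfaction.
If $J<I$ refutes minimality for $\KB$, then it refutes minimality for the first part on which it differs from $I$.
Conversely, a refutation for one part, extended by $I$ elsewhere, is a refutation for $\KB$. In the other parts the heads keep their values and the bodies of the reduct can only decrease.
\end{proof}

For a finite poset $P$, let $|P|$ be its order complex, whose simplices are the chains of $P$.
We use three standard facts \cite{Bjo}.
There is a natural homeomorphism $|P\times Q|\cong|P|\times|Q|$.
For $Q\subseteq P$, the space $|P|\setminus|Q|$ deformation retracts onto $|P\setminus Q|$.
An order-preserving retraction that moves all points up, or all points down, induces a deformation retraction.

By a \emph{Morava K-theory} we mean rational homology $H\mathbb Q$ or one of the spectra $K(p,h)$, where $p$ is a prime and $1\leq h\leq\infty$ is the height. Here $K(p,\infty)=H\mathbb F_p$ is ordinary homology modulo $p$.
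We write $\mathbb S$ for the sphere spectrum, and $\wedge$ between spaces, spectra or their maps denotes the smash product.
Only the following properties are used \cite{HS,Rav84,Rav92}.
\begin{itemize}
\item[(K1)] Each Morava K-theory $E$ is a ring spectrum whose coefficients $E_*$ form a graded field, and $E_*(X\wedge Y)\cong E_*X\otimes_{E_*}E_*Y$ naturally.
\item[(K2)] $E\wedge E'\simeq0$ for distinct Morava K-theories $E$ and $E'$.
\item[(K3)] (Nilpotence theorem \cite[Theorem 3]{HS}.) Let $X$ be a $p$-local spectrum and $\eta\colon\mathbb S\to X$. If $E_*\eta=0$ for $E=H\mathbb Q$ and for all $E=K(p,h)$, then some smash power $\eta^{\wedge k}$ is null.
\end{itemize}

\section{A Relational Characterization}\label{sec:rel}

The behaviour of a plain module always contains the graph of a monotone function.
Disjunctive modules obey no restriction at all, because they can test whether an atom is undefined.

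\begin{theorem}\label{thm:univ}
Every relation $R\subseteq V^n\times V^m$ is the behaviour of a module with no ontology and no positive recursion.
The module can be computed in polynomial time from a Boolean circuit that decides $R$.
\end{theorem}
\begin{proof}
We build the program in layers and evaluate it with Lemma~\ref{lem:split}.
The first layer is $w\leftarrow\Not w$, which forces $w=\uu$.
For a conjunction $L$ of literals over inputs and earlier layers, let $N(L)$ be the following guarded form of Przymusinski's example, on fresh atoms:
\[
a\vee b\vee c\leftarrow L\qquad a\leftarrow L,\Not b\qquad b\leftarrow L,\Not c\qquad c\leftarrow L,\Not a.
\]
If $L\neq\tr$, giving all three atoms the value of $L$ yields a model.
If $L=\tr$, a model makes some atom true, say $a$. Minimality then gives $c=\ff$, so $b=\tr$, and now $a$ can be lowered to $\ff$.
Hence $N(L)$ has a model if and only if $L\neq\tr$.

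Let $Z(L)$ consist of $p\vee q\leftarrow w$ and $q\leftarrow w,L$, on fresh atoms, followed by $N(\Not p)$.
If $L=\ff$, then $(p,q)=(\uu,\ff)$ extends to a model.
Otherwise $(p,q)=(\ff,\uu)$ is forced and $N(\Not p)$ has no model.
Hence $Z(L)$ has a model if and only if $L=\ff$.

For every input or output $v$, add $v^{\ff}\vee v^{\uu}\vee v^{\tr}\leftarrow{}$. This makes one of the three atoms true and the others false, and so guesses a value for $v$.
For an output $y$, the rules $y\leftarrow y^{\tr}$ and $y\leftarrow y^{\uu},w$ give $y$ the guessed value.
For an input $x$, the layers
\[
Z(x^{\ff},x),\qquad Z(x^{\tr},\Not x),\qquad N(x^{\uu},x),\qquad N(x^{\uu},\Not x)
\]
all have models exactly when the guess is correct.
Finally, evaluate the circuit on the two-valued guesses by nonrecursive normal rules with output atom $ok$, and add $N(\Not ok)$.
\end{proof}

The product of two relations places them side by side, concatenating their inputs and their outputs.

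\begin{definition}
A \emph{network} over $\LL$ is a finite product $R\subseteq V^n\times V^m$ of behaviours of members of $\LL$, with repetition allowed, together with a monotone map $g\colon V^m\to V^n$.
A \emph{solution} is a tuple $y$ with $(g(y),y)\in R$.
\end{definition}

\begin{lemma}\label{lem:net}
A library is safe if and only if every network over it has a solution.
\end{lemma}
\begin{proof}
($\Rightarrow$) We show that each monotone $g\colon V^m\to V$ is the behaviour of a plain module that reads its inputs only under $\mathbf{not}$.
Take $w\leftarrow\Not w$ and $\bar y_i\leftarrow\Not y_i$.
For $a\in V^m$, let $C_a$ be the conjunction of $\Not\bar y_i$ for $a_i=\tr$ and $\Not y_i$ for $a_i=\ff$.
Then $C_a$ is true exactly when $a\sqsubseteq y$, and false exactly when $a$ and $y$ have no common upper bound. Add
\[
o\leftarrow C_a\quad(g(a)=\tr),\qquad d\leftarrow C_a\quad(g(a)=\ff),\qquad o\leftarrow w,\Not d.
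\]
If $g(y)=\tr$, then $o=\tr$.
If $g(y)=\ff$, then $d=\tr$ and by monotonicity every body for $o$ is false.
If $g(y)=\uu$, none of these $C_a$ is true, so $o=\uu$.
Placing such modules first turns any network into a composition. By Lemma~\ref{lem:split}, a model of it gives a solution.

($\Leftarrow$) Given a composition, require each plain component to take its well-founded model.
For fixed values $y$ of the outputs of the other components, this is a system of monotone equations whose least solution is monotone in $y$.
Reading off the inputs of the other components defines $g(y)$.
A solution of this network supplies matching models of all components, and Lemma~\ref{lem:split} combines them.
\end{proof}

By Theorem~\ref{thm:univ} and Lemma~\ref{lem:net}, we may identify modules with relations and libraries with arbitrary sets of relations.
We write $R(x)=\{y\mid(x,y)\in R\}$.
Three relations will have a special role.

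\begin{definition}
The \emph{splitter}, the \emph{comparator} and the \emph{arbiter} are given by
\begin{gather*}
\Split(\ff)=\{(\ff,\ff)\},\qquad \Split(\uu)=\{(\uu,\ff),(\tr,\ff),(\tr,\uu)\},\qquad \Split(\tr)=\{(\tr,\tr)\},\\[4pt]
\Cmp(a,b)=\begin{cases}\{\tr\}&\text{if }a>b\\ \{\ff\}&\text{if }a<b\\ V&\text{if }a=b,\end{cases}
\qquad
\Arb(a,b)=\begin{cases}\{\uu\}&\text{if neither input is defined}\\ \{\tr\}&\text{if only $a$ is defined}\\ \{\ff\}&\text{if only $b$ is defined}\\ \{\ff,\tr\}&\text{if both are defined.}\end{cases}
\end{gather*}
\end{definition}

Intuitively, the splitter copies a defined input and never leaves both outputs undefined.
The comparator points to the truer input, and the arbiter points to a defined input.

\begin{example}\label{ex:glitch}
Feed the outputs $(y_1,y_2)$ of a splitter to an arbiter with output $c$.
Let the input $x$ of the splitter be $\neg y_1$ if $c=\tr$, $\neg y_2$ if $c=\ff$, and $\uu$ otherwise. This is a monotone function.
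In a solution, $c$ points to a defined $y_j$. Then $x=\neg y_j$ is defined, and so $y_j=x$, a contradiction.
Thus $\{\Split,\Arb\}$ is not safe, although we will see that each of the two relations is safe alone.
This is a discrete form of the arbiter paradox \cite{Lam}.
\end{example}

\section{A Topological Characterization}\label{sec:top}

We first attach a homotopy class to every relation.
Extend $(V,\sqsubseteq)$ by two out-of-range values to the poset
\[
\Vh:\qquad \lo\sqsubset\ff\sqsupset\uu\sqsubset\tr\sqsupset\ro .
\]
The map $\kappa\colon\Vh\to V$ that sends $\lo$ to $\ff$ and $\ro$ to $\tr$, and fixes $V$, is monotone.
Placing the five values at $-2,\dots,2$ identifies $|\Vh|$ with $B=[-2,2]$ and $|V|$ with $[-1,1]$.

\begin{definition}
For $R\subseteq V^n\times V^m$, ordered by $\sqsubseteq$, put
\[
X(R)=[-1,1]^n\times B^m,\qquad A(R)=X(R)\setminus|R|,\qquad U(R)=(V^n\times\Vh^m)\setminus R.
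\]
Let $\iota_R\colon\partial B^m\to A(R)$ be the map $w\mapsto(0,w)$, and let $\theta_R$ be the stable homotopy class of its unreduced suspension.
For a Morava K-theory $E$, we call $R$ \emph{$E$-essential} if $E_*\theta_R\neq0$, that is, if $\iota_R$ is nonzero on reduced $E$-homology.
We write $\CC_E$ for the library of all $E$-essential relations.
\end{definition}

Intuitively, the sphere $\partial B^m$ surrounds all possible outputs, and $R$ is essential if the sphere cannot be filled without meeting $|R|$.
For $E=H\mathbb Q$ and $E=H\mathbb F_p$, this says that a finite system of linear equations has no solution.
Note that $A(R)$ deformation retracts onto $|U(R)|$, which contains the image of $\iota_R$.

\begin{lemma}\label{lem:exist}
If $\theta_R\neq0$, then the network $(R,g)$ has a solution for every monotone $g$.
\end{lemma}
\begin{proof}
If there is no solution, then $w\mapsto(g(\kappa w),w)$ is an order-preserving map $\Vh^m\to U(R)$.
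It induces a map $B^m\to A(R)$ of the form $w\mapsto(\gamma(w),w)$.
On $\partial B^m$ this map is homotopic to $\iota_R$ through $(s\gamma(w),w)$, $0\leq s\leq1$.
So $\iota_R$ is null-homotopic.
\end{proof}

\begin{lemma}\label{lem:prod}
Up to homotopy equivalence, $\iota_{R\times R'}$ is the join of $\iota_R$ and $\iota_{R'}$. Hence $\theta_{R\times R'}=\theta_R\wedge\theta_{R'}$.
\end{lemma}
\begin{proof}
Since $|R\times R'|=|R|\times|R'|$, the space $A(R\times R')$ is the union of the open sets $A(R)\times X(R')$ and $X(R)\times A(R')$, which meet in $A(R)\times A(R')$.
The spaces $X(R)$ and $X(R')$ are contractible. So this union is the homotopy pushout of $A(R)\leftarrow A(R)\times A(R')\to A(R')$, which is the join.
The map $\iota_{R\times R'}$ respects the corresponding decomposition of $\partial(B^m\times B^{m'})$.
The suspension of a join is the smash product of the suspensions.
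\end{proof}

\begin{lemma}\label{lem:gates}
The stable maps $\theta_{\Split}$ and $\theta_{\Cmp}$ have left inverses. In particular, $\Split$ and $\Cmp$ belong to every $\CC_E$.
\end{lemma}
\begin{proof}
For both relations $R$ there is a continuous map $(\sigma,\tau)\colon[-1,1]^n\to|R|$ whose input part $\sigma$ maps every facet of the cube into itself.
The complex $|\Split|$ is a path from input $\ff$ to input $\tr$, which gives the map for $\Split$.
In $|\Cmp|$, writing a triple as $ab\,c$, the paths
\begin{gather*}
\ff\ff\,\tr,\ \uu\ff\,\tr,\ \tr\ff\,\tr;\qquad\quad
\tr\ff\,\tr,\ \tr\uu\,\tr,\ \tr\tr\,\tr,\ \tr\tr\,\uu,\ \tr\tr\,\ff;\\
\tr\tr\,\ff,\ \uu\tr\,\ff,\ \ff\tr\,\ff;\qquad\quad
\ff\tr\,\ff,\ \ff\uu\,\ff,\ \ff\ff\,\ff,\ \ff\ff\,\uu,\ \ff\ff\,\tr
\end{gather*}
lie over the four sides of the square and form a loop.
The loop extends over the square because $\Cmp$ has the least element $\uu\uu\,\uu$, so that $|\Cmp|$ is a cone.

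For $z\in B^n$, let $\bar z$ be the nearest point of $[-1,1]^n$. Define $\Psi\colon X(R)\times B^n\to\mathbb R^{m+n}$ by
\[
\Psi(x,y,z)=\bigl(y-\tau(\bar z),\ \sigma(\bar z)+z-\bar z-x\bigr).
\]
If $|z_i|>1$, the $i$th coordinate of the second block is $z_i-x_i\neq0$.
So $\Psi$ vanishes only when $z=\bar z$ and $(x,y)\in|R|$.
It therefore has no zero on
\[
\bigl(A(R)\times B^n\bigr)\cup\bigl(X(R)\times(B^n\setminus[-1,1]^n)\bigr).
\]
As in Lemma~\ref{lem:prod}, the inclusion of the sphere $\{0\}\times\partial(B^m\times B^n)$ into this space is the $n$-fold suspension of $\iota_R$.
On each facet of that sphere, the corresponding coordinate of $\Psi$ has the sign of the facet.
Thus $\Psi$ is linearly homotopic there, within $\mathbb R^{m+n}\setminus\{0\}$, to $(0,y,z)\mapsto(y,z)$, which is a homotopy equivalence.
\end{proof}

The next lemma is a converse of Lemma~\ref{lem:exist}. It turns a null-homotopy into a network without solutions.

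\begin{lemma}\label{lem:refute}
If $\theta_R=0$, then some network consisting of one copy of $R$ and of splitters and comparators has no solution.
\end{lemma}
\begin{proof}
Let $W=V\times V$ be the relation that ignores its input and allows every output. A comparator with both inputs $\uu$ can take its place in any network.
The map $\iota_W$ is a homotopy equivalence, so by Lemma~\ref{lem:prod}, multiplying $R$ by $W$ suspends $\iota_R$.
After replacing $R$ by $R\times W^j$ for large $j$, we may assume that $\iota_R$ itself is null-homotopic.
It then extends to a continuous map $h\colon B^m\to|U(R)|$.

\emph{Discretizing $h$.}
Divide $B$ into $N=2^d$ equal intervals. Let $F$ be the poset of these intervals and their endpoints, with each interval below its two endpoints.
Then $F^m$ is the poset of cells of a grid on $B^m$.
By the Lebesgue number lemma, for large $d$ every grid vertex $v$ has a label $\lambda(v)\in U(R)$ such that $h$ maps all closed cells containing $v$ into the open star of $\lambda(v)$.
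If $\xi$ is a point of a cell $z$, the labels of the vertices of $z$ all belong to the chain that carries $h(\xi)$.
Let $(\varphi(z),\psi(z))\in V^n\times\Vh^m$ be the least of these labels.
Passing to a face removes vertices, so
\[
(\varphi,\psi)\colon F^m\to U(R)
\]
is order-preserving. Since $h=\iota_R$ on the boundary,
\begin{equation}\label{eq:bd}
z_i=-2\ \Rightarrow\ \psi_i(z)=\lo,\qquad\qquad z_i=2\ \Rightarrow\ \psi_i(z)=\ro.
\end{equation}

\emph{Encoding cells.}
Number the grid points of $B$ by $0,\dots,N$. Encode point $j$ as $\tr^j\ff^{N-j}$ and the interval to its right as $\tr^j\uu\,\ff^{N-j-1}$.
This identifies $F$ with an upward closed subset of $V^N$.
By induction on $d$, the outputs of a complete binary tree of splitters of depth $d$ always spell an element of $F$.
This element is the point $-2$ if the root input is $\ff$, and the point $2$ if the root input is $\tr$.

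\emph{The network.}
For each $i\leq m$, take a comparator with output $c_i$, and a splitter tree with root input $c_i$ and outputs $z_i$.
Give $R$ the input $\varphi(z)$ and call its output $y$.
Give the $i$th comparator the inputs
\[
a_i=\begin{cases}y_i\vee\uu&\text{if }\psi_i(z)=\lo\\ y_i\wedge\uu&\text{if }\psi_i(z)=\ro\\ y_i&\text{otherwise,}\end{cases}
\qquad\qquad b_i=\kappa(\psi_i(z)).
\]
These functions are monotone for $z\in F^m$, because $y_i\vee\uu\sqsubseteq y_i$ and $y_i\wedge\uu\sqsubseteq y_i$.
Since $F^m$ is upward closed, $\varphi$, $a_i$ and $b_i$ remain monotone when extended by $\uu$ to all other $z$.

Suppose there is a solution. Then $z\in F^m$.
If $\psi_i(z)=\lo$, then $a_i\geq\uu>b_i$, so $c_i=\tr$ and $z_i=2$, contrary to \eqref{eq:bd}.
The case $\psi_i(z)=\ro$ is symmetric.
Hence $\psi_i(z)\in V$. By \eqref{eq:bd}, $z_i\neq\pm2$, so $c_i=\uu$.
A comparator can output $\uu$ only on equal inputs, and therefore $y_i=\psi_i(z)$.
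As this holds for all $i$, we get $(\varphi(z),y)\in U(R)$. But a solution requires $(\varphi(z),y)\in R$.
\end{proof}

We also need to know which homotopy classes come from relations. All of them do.

\begin{lemma}\label{lem:real}
For every map $\alpha\colon S^{m-1}\to Z$ into a finite simplicial complex, there is a relation $R$ such that $\iota_R$ is $\alpha$ up to homotopy equivalence.
\end{lemma}
\begin{proof}
Let $D=V^m\setminus\{\bot\}$, so that $|D|=\partial[-1,1]^m\cong S^{m-1}$.
We first embed $D$ as an upward closed subset of a finite poset $P$ so that $|D|\to|P|$ is equivalent to $\alpha$.
Choose a subdivision of $|D|$ on which $\alpha$ has a simplicial approximation $\alpha'$.
Let $G$ and $H$ be the face posets of this subdivision and of $Z$, ordered by inclusion.
For $s\in G$, let $\mu(s)$ be the greatest element of the chain of $D$ that carries $s$.
Order $P=D\sqcup G\sqcup H$ by the given orders together with $s<d$ when $\mu(s)\sqsubseteq d$, and $s<e$ when $\alpha'(s)\subseteq e$.
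Then $|G\cup D|$ deformation retracts onto $|D|$ by $\mu$, and $|G\cup H|$ onto $|H|$ by $\alpha'$.
So $|P|$ is the homotopy pushout of $|D|\leftarrow|G|\to|H|$.
The left map is homotopic to the identity of the sphere, so $P$ is as required.

Let $\pi\colon P\to V^m$ be the identity on $D$ and $\bot$ elsewhere. It is order-preserving.
Embed $P$ in $V^P$ by setting $\varepsilon(p)_q=\tr$ if $q\leq p$, and $\varepsilon(p)_q=\uu$ otherwise. Define
\[
R=(V^P\times V^m)\setminus\{(\varepsilon(p),\pi(p))\mid p\in P\}.
\]
With $O=\Vh^m\setminus V^m$, the poset $U(R)$ consists of a copy of $P$ and the downward closed set $V^P\times O$.
Sending $(x,w)$ to $(\bot,w)$ for $w\in O$ is a retraction that moves points down. So $|U(R)|$ deformation retracts onto $|O\cup P|$.
No element of $O$ is comparable with an element of $P\setminus D$. Hence $|O\cup P|$ is the union of $|P|$ and $|O\cup D|$ along $|D|$.
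Finally, $|O\cup D|=B^m\setminus(-1,1)^m$, which deformation retracts radially onto $|D|$.
This takes $\iota_R$ to the inclusion $|D|\to|P|$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item A library that contains $\Split$ and $\Cmp$ is safe if and only if it is contained in $\CC_E$ for some Morava K-theory $E$.
\item The libraries $\CC_E$ are pairwise distinct, and each of them is maximal among all safe libraries.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) ($\Leftarrow$) By Lemma~\ref{lem:prod} and (K1), a product of $E$-essential relations is $E$-essential.
So $\CC_E$ is safe by Lemmas~\ref{lem:exist} and~\ref{lem:net}.

($\Rightarrow$) Let $\LL$ be safe and contain $\Split$ and $\Cmp$.
By Lemmas~\ref{lem:prod} and~\ref{lem:refute}, every finite smash product of classes $\theta_R$ with $R\in\LL$ is nonzero.
List $\LL$ as $R_1,R_2,\dots$, with repetitions if it is finite, and desuspend $\theta_{R_i}$ to a map of spectra $\theta_i\colon\mathbb S\to Y_i$.
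Put $T_j=Y_1\wedge\dots\wedge Y_j$. Let $T$ be the homotopy colimit of the maps $\mathrm{id}\wedge\theta_{j+1}\colon T_j\to T_{j+1}$, and let $\eta\colon\mathbb S\to T$ be induced by $\theta_1$.

For every $k$ we have $\pi_0(T^{\wedge k})=\operatorname{colim}_j\pi_0(T_j^{\wedge k})$.
At stage $j$, the class $\eta^{\wedge k}$ is represented by $(\theta_1\wedge\dots\wedge\theta_j)^{\wedge k}\neq0$. Hence $\eta^{\wedge k}\neq0$.
Since $\eta^{\wedge(k+1)}$ factors through $\eta^{\wedge k}$, the annihilators of these classes form an ascending chain of proper ideals of $\mathbb Z$.
Their union lies in $p\mathbb Z$ for some prime $p$, so all powers $\eta^{\wedge k}$ remain nonzero after localization at $p$.
By (K3), $E_*\eta\neq0$ for some Morava K-theory $E$.
As $\eta$ factors through every $\theta_i$, all $R_i$ are $E$-essential.

(2) Let $E\neq E'$. We show that $\CC_E\not\subseteq\CC_{E'}$.
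The unit $\mathbb S\to E$ is nonzero on $E$-homology, because the multiplication of $E$ sends its class to $1$.
It is zero on $E'$-homology by (K2).
Since $E$ is a filtered colimit of finite spectra, the unit factors through a map $\beta\colon\mathbb S\to Y$ with $Y$ finite and $E'_*\beta=0$. Necessarily $E_*\beta\neq0$.
A high suspension of $\beta$ is represented by a map from a sphere to a finite simplicial complex.
Lemma~\ref{lem:real} now gives a relation in $\CC_E\setminus\CC_{E'}$.

Finally, let $\LL\supseteq\CC_E$ be safe. By Lemma~\ref{lem:gates} and part (1), $\LL\subseteq\CC_{E'}$ for some $E'$.
Then $E'=E$, and so $\LL=\CC_E$.
\end{proof}

By Theorem~\ref{thm:univ}, every relation in this proof is the behaviour of an ordinary propositional disjunctive program.
The dependence on a prime is already visible with ordinary homology.

\begin{example}
Let $M_q$ be a $2$-sphere with a $3$-cell attached by a map of degree $q$. Let $R_q$ be the relation that Lemma~\ref{lem:real} assigns to the inclusion $S^2\to M_q$.
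Then $R_2$ is $H\mathbb F_2$-essential and $R_3$ is $H\mathbb F_3$-essential.
So $\{R_2,\Split,\Cmp\}$ and $\{R_3,\Split,\Cmp\}$ are both safe.
Their union is not, because $M_2\wedge M_3$ is contractible and hence $\theta_{R_2\times R_3}=0$.
\end{example}

The same spaces show that safety cannot be tested on a bounded number of copies of a module.

\begin{corollary}
For every $k\geq1$ there is an ontology-free module $R$ with the following property.
Every composition over $\{R,\Split,\Cmp\}$ with at most $k$ copies of $R$ has a model, and some composition with $k+1$ copies has none.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:real} to a map of degree $2$ onto the sphere in $M_q$, where $q=2^{k+1}$.
By the K\"unneth and Hurewicz theorems, $\theta_R^{\wedge j}$ is $2^j$ times a generator of a group $\mathbb Z/q$. So it vanishes exactly when $j>k$.
By Lemma~\ref{lem:gates}, a nonzero class stays nonzero when smashed with $\theta_{\Split}$ or $\theta_{\Cmp}$.
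Now apply Lemmas~\ref{lem:exist} and~\ref{lem:refute}. The translations in Lemma~\ref{lem:net} preserve the number of copies.
\end{proof}

\section{Relationship with Fixpoint Iteration in AFT}\label{sec:aft}

A relation that contains the graph of a monotone function belongs to every maximal safe library, since a plain module can stand in for it.
This covers the head-cut condition of Section~\ref{sec:mot}.
The iteration of AFT needs less: a module only has to answer along the one increasing sequence of inputs that it actually receives.

\begin{definition}
A relation $R$ is \emph{extensible} if there is a set $S\subseteq R$ with $S(\bot)\neq\emptyset$ such that, whenever $(x,y)\in S$ and $x\sqsubseteq x'$, some $y'\sqsupseteq y$ has $(x',y')\in S$.
We call $S$ a \emph{strategy}, and write $\Ext$ for the library of extensible relations.
\end{definition}

The arbiter is its own strategy.
The splitter is not extensible, since no element of $\Split(\uu)$ lies below both $(\ff,\ff)$ and $(\tr,\tr)$.

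\begin{example}
Consider the module with inputs $x_1,x_2$, outputs $a,b$ and rules
\[
a\vee b\leftarrow x_1\qquad a\vee b\leftarrow x_2\qquad a\leftarrow x_1,\Not b\qquad b\leftarrow x_2,\Not a.
\]
If some input is true, its outputs are $(\tr,\ff)$ and $(\ff,\tr)$. Otherwise its only output is $(x_1,x_2)$.
This behaviour is its own strategy, but it contains no monotone function.
Such a function would fix $(\ff,\uu)$, and would therefore send $(\ff,\tr)$ and then $(\uu,\tr)$ to $(\ff,\tr)$.
Symmetrically it would send $(\tr,\uu)$ to $(\tr,\ff)$, which leaves no value for $(\tr,\tr)$.
\end{example}

The \emph{dual} of $R$ is $R^*=\{(y,x)\mid(x,y)\notin R\}$.
Connecting $R$ and $R^*$ to each other gives a network without solutions, so no safe library contains both.

\begin{lemma}\label{lem:game}
For every relation $R$, at least one of $R$ and $R^*$ is extensible.
\end{lemma}
\begin{proof}
Two players, Module and Context, play on pairs $(x,y)$, starting at $(\bot,\bot)$.
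At a pair outside $R$, Module must move to some $(x,y')\in R$ with $y'\sqsupseteq y$.
At a pair in $R$, Context must move to some $(x',y)\notin R$ with $x'\sqsupseteq x$.
A player who cannot move loses.
A play has at most $n+m$ moves, so one player has a winning strategy.

Suppose it is Module. Let $S$ be the set of pairs in $R$ from which Module wins. Then $S(\bot)\neq\emptyset$.
Let $(x,y)\in S$ and $x'\sqsupseteq x$.
If $(x',y)\notin R$, then Context can move there, and Module's winning reply lies in $S$.
If $(x',y)\in R$, then every move from $(x',y)$ is also a move from $(x,y)$, so $(x',y)\in S$.
Thus $R$ is extensible.
If Context wins, the same argument applies to $R^*$.
\end{proof}

A strategy may depend on the order in which inputs become defined, whereas a network is static.
Arbiters can supply the missing order.

\begin{lemma}\label{lem:arb}
Let $Q\subseteq V^n\times V^m$ be extensible.
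Call $(x,c)$ a \emph{history} if $x\in V^n$ and $c_{ij}\in\Arb(x_i,x_j)$ for all $i<j$.
There is a monotone map $h\colon V^{n+\binom n2}\to V^m$ with $(x,h(x,c))\in Q$ for every history $(x,c)$.
\end{lemma}
\begin{proof}
We claim that two histories $(x,c)$ and $(x',c')$ with a common upper bound are comparable.
Let $D$ and $D'$ be the sets of defined coordinates of $x$ and $x'$.
If $i\in D\setminus D'$ and $j\in D'\setminus D$, the arbiter for $\{i,j\}$ points to $i$ in one history and to $j$ in the other, which is impossible.
So we may assume $D\subseteq D'$.
Then every defined coordinate of $(x,c)$ is defined in $(x',c')$, and the values agree.

The histories thus form a tree with root $\bot$, and every tuple $w$ has a greatest history $\rho(w)$ below it. The map $\rho$ is monotone.
Let $S$ be a strategy for $Q$.
Going up the tree, choose $s(x,c)\in S(x)$ above the value chosen at the parent.
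Then $h=s\circ\rho$ is as required.
\end{proof}

\begin{theorem}\label{thm:ext}
\leavevmode
\begin{enumerate}
\item A library that contains $\Arb$ is safe if and only if it is contained in $\Ext$.
\item $\Ext$ is a maximal safe library, different from every $\CC_E$.
\item Deciding whether a given ontology-free module is extensible is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) ($\Leftarrow$) A product of strategies is a strategy, so consider a network $(R,g)$ and a strategy $S\subseteq R$.
Start from $x_0=\bot$ and $y_0\in S(\bot)$.
Put $x_{j+1}=g(y_j)$ and choose $y_{j+1}\sqsupseteq y_j$ in $S(x_{j+1})$. This is possible because $x_{j+1}\sqsupseteq x_j$ by induction.
After at most $m$ strict increases we have $y_{j+1}=y_j$, and this tuple is a solution.

($\Rightarrow$) Suppose that some member $R$ is not extensible. Then $R^*$ is, by Lemma~\ref{lem:game}.
Take $h$ from Lemma~\ref{lem:arb} for $Q=R^*$.
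Attach an arbiter to each pair of outputs of $R$, and give $R$ the input $x=h(y,c)$.
A solution would have both $(x,y)\in R$ and $(y,x)\in R^*$.

(2) This follows from (1), since $\Ext$ contains $\Arb$ and does not contain $\Split$.

(3) By (1), $R$ and $R^*$ are not both extensible. So $R$ is extensible exactly when Module wins the game of Lemma~\ref{lem:game}.
The game has polynomial length, and membership in $R$ can be decided in polynomial space by enumerating interpretations. This gives the upper bound.

For hardness, take a formula $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\phi$.
Let $(x,y)\in R$ when two conditions hold: $y_k$ is defined whenever $x_1,\dots,x_k$ are, and $\phi(x,y)$ is true if all of $x$ is defined.
Theorem~\ref{thm:univ} gives a module for $R$ in polynomial time.
If the formula is true, let $y_k$ follow a Skolem function once $x_1,\dots,x_k$ are defined, and let it be $\uu$ before. This is a monotone function inside $R$.
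Conversely, given a strategy, define $x_1,x_2,\dots$ one at a time. The strategy fixes $y_k$ before it sees $x_{k+1}$ and ends by satisfying $\phi$, so the formula is true.
\end{proof}

\section{Discussion}\label{sec:dis}

We have shown that the existence guarantee of normal programs has infinitely many maximal extensions to disjunctive hybrid MKNF modules, and that no two of them can be combined.
The library $\Ext$ is closest to AFT, since its models are reached by a short increasing iteration.
The libraries $\CC_E$ guarantee models for a different reason, and finding those models is hard even for one fixed module.
The splitter refines PURIFY, and a plain module refines the NOR gate of Deligkas et al. So their hardness theorem \cite[Theorem 2.1]{DFHM} makes it PPAD-hard to find a model of a composition over $\{\Split\}$.

Our two criteria need their hypotheses, and they do not list all maximal safe libraries.
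Let $a=(\ff,\uu)$ and $b=(\uu,\ff)$, and define $J(\ff)=\{a\}$, $J(\uu)=\{a,b\}$ and $J(\tr)=\{b\}$.
In a network over $\{J\}$, every choice of outputs $y$ has $g(y)\sqsubseteq g(\ff,\dots,\ff)$.
Choosing $b$ where the latter tuple is true, and $a$ elsewhere, gives a solution. So $\{J\}$ is safe.
But $J$ is not extensible.
Also $\theta_J=0$, because the graph of a continuous map $B^2\to[-1,1]$ with $a\mapsto1$ and $b\mapsto-1$ avoids $|J|$.
By Zorn's lemma, $J$ lies in a maximal safe library of yet another kind.

It remains open to classify these further libraries and to determine whether safety of an arbitrary finite library is decidable.
We have also not treated components that share an ontology or a positive loop. In those cases a module is no longer described by its input-output relation.

\begin{thebibliography}{99}
\small
\bibitem{Bal} P. Balmer (2020): Nilpotence theorems via homological residue fields. \emph{Tunisian Journal of Mathematics} 2(2), 359--378.
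\bibitem{Bjo} A. Bj\"orner (1995): Topological methods. In \emph{Handbook of Combinatorics}, Elsevier, 1819--1872.
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos (2022): Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proc.\ FOCS}. arXiv:2209.15149.
\bibitem{DMT} M. Denecker, V. Marek and M. Truszczy\'nski (2000): Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In \emph{Logic-Based Artificial Intelligence}, Kluwer, 127--144.
\bibitem{DHS} E. Devinatz, M. Hopkins and J. Smith (1988): Nilpotence and stable homotopy theory I. \emph{Annals of Mathematics} 128, 207--241.
\bibitem{EM} S. Eilenberg and D. Montgomery (1946): Fixed point theorems for multi-valued transformations. \emph{American Journal of Mathematics} 68, 214--222.
\bibitem{ELS} T. Eiter, N. Leone and D. Sacc\`a (1997): On the partial semantics for disjunctive deductive databases. \emph{Annals of Mathematics and Artificial Intelligence} 19, 59--96.
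\bibitem{GB} A. Gupta and N. Belnap (1993): \emph{The Revision Theory of Truth}. MIT Press.
\bibitem{HAB} J. Heyninck, O. Arieli and B. Bogaerts (2024): Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. \emph{Artificial Intelligence} 331. arXiv:2211.17262.
\bibitem{Hol} W. Holszty\'nski (1969): On the composition and products of universal mappings. \emph{Fundamenta Mathematicae} 64, 181--188.
\bibitem{HS} M. Hopkins and J. Smith (1998): Nilpotence and stable homotopy theory II. \emph{Annals of Mathematics} 148, 1--49.
\bibitem{JOTW} T. Janhunen, E. Oikarinen, H. Tompits and S. Woltran (2009): Modularity aspects of disjunctive stable models. \emph{Journal of Artificial Intelligence Research} 35, 813--857.
\bibitem{KY} S. Killen and J.-H. You (2022): A fixpoint characterization of three-valued disjunctive hybrid MKNF knowledge bases. In \emph{Proc.\ ICLP}, EPTCS 364.
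\bibitem{KAH} M. Knorr, J. J. Alferes and P. Hitzler (2011): Local closed world reasoning with description logics under the well-founded semantics. \emph{Artificial Intelligence} 175, 1528--1554.
\bibitem{Lam} L. Lamport (2012): Buridan's principle. \emph{Foundations of Physics} 42, 1056--1066.
\bibitem{Lif} V. Lifschitz (1991): Nonmonotonic databases and epistemic queries. In \emph{Proc.\ IJCAI}, 381--386.
\bibitem{LY} F. Liu and J.-H. You (2022): Alternating fixpoint operator for hybrid MKNF knowledge bases as an approximator of AFT. \emph{Theory and Practice of Logic Programming} 22(2).
\bibitem{MF} J. Mart\'inez Fern\'andez (2007): Maximal three-valued clones with the Gupta-Belnap fixed-point property. \emph{Notre Dame Journal of Formal Logic} 48(4), 449--472.
\bibitem{MR} B. Motik and R. Rosati (2010): Reconciling description logics and rules. \emph{Journal of the ACM} 57(5).
\bibitem{Prz} T. Przymusinski (1991): Stable semantics for disjunctive programs. \emph{New Generation Computing} 9, 401--424.
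\bibitem{Rav84} D. Ravenel (1984): Localization with respect to certain periodic homology theories. \emph{American Journal of Mathematics} 106, 351--414.
\bibitem{Rav92} D. Ravenel (1992): \emph{Nilpotence and Periodicity in Stable Homotopy Theory}. Princeton University Press.
\end{thebibliography}

\end{document}
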